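\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\renewcommand{\L}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}

\title{Computing Stationary Distributions by Greedy Coordinate Updates beyond Near Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the single-coordinate Red Light Green Light (RLGL) algorithm under schedules that always update a coordinate holding at least some fixed positive fraction of the residual. On an irreducible Markov chain, all such schedules converge if and only if the transition graph cannot be drawn on a circle with every arc advancing by less than half a turn. In that case they converge exponentially, at an explicit rate. As a consequence, the near-reversibility threshold $1/(2n+\sqrt n)$ of \cite{AGL} for the Gauss--Southwell rule can be raised to $\sqrt{n-1}/n$. This value is optimal for odd $n$ if ties may be broken arbitrarily.
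\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

Ranking the nodes of a network and evaluating a queueing system both lead to the equation $\pi P=\pi$, where $P$ is a large $n\times n$ transition matrix. Many practical solvers keep an unnormalized estimate $x_t$ of $\pi$ together with its residual
\[
r_t=x_t(P-I).
\]
In the single-coordinate form of the RLGL algorithm of Avrachenkov, Brown and Litvak \cite{RLGL}, step $t$ selects a state $i_t$ and adds $r_{t,i_t}$ to that coordinate of the estimate. In experiments, the best selection rules are those that favor large residuals \cite{RLGL,AGL}. Such rules are hard to analyze, since the order of the updates depends on the trajectory and a state may be ignored for an arbitrarily long time.

Avrachenkov, Gregoris and Litvak \cite{AGL} showed that, for reversible chains, RLGL is coordinate descent on the Dirichlet energy. Treating irreversibility as a perturbation, they extended exponential convergence to \emph{nearly reversible} chains, defined by
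\begin{equation}
\eta_\infty<\frac1{2n+\sqrt n},
\label{eq:near}
\end{equation}
where $\eta_\infty$ is the largest row norm of the antisymmetric part of the chain divided by its Poincar\'e constant $\mu$. Their main result \cite[Theorem~7 and Corollary~1]{AGL} concerns \emph{$\beta$-good} schedules, in which the updated coordinate always holds at least a fraction $\beta$ of the squared norm of the rescaled residual. The Gauss--Southwell rule is an example, with $\beta=1/n$. They ask for a weaker assumption than \eqref{eq:near}, and for structural properties of a directed chain that guarantee convergence.

More is known for schedules that do not look at the residual. If the states are swept in a fixed order, a theorem of Schneider \cite{Schneider} expresses the period of the iteration matrix as the greatest common divisor, over all cycles of the graph, of the number of arcs that point backward in that order. For irregular orders with bounded gaps between the updates of each state, convergence is known when the matrix has a positive diagonal entry \cite{LM} or is scrambling \cite{XC}. Random schedules were analyzed in \cite{RLGL}. With uniformly random selection, the vector $(x_{t,i}/\pi_i)_i$ follows the asynchronous DeGroot dynamics of the reversed chain, which converges exponentially for every irreducible chain by a result of Elboim, Peres and Peretz \cite[Theorem~2.5]{EPP}. We therefore leave the random rule aside.

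For greedy selection and nonsymmetric matrices, Frommer and Szyld \cite{FS} proved convergence for nonsingular, generalized diagonally dominant systems. There, each update strictly decreases a weighted $\ell_1$ norm of the residual. For the singular matrix $I-P$, the $\ell_1$ norm decreases only when positive and negative parts of the residual meet. Our approach is to count how often they must meet. We do not need any quantity to decrease strictly at every step.

\paragraph{Contributions.}
All results concern irreducible chains and the unmodified single-coordinate RLGL update. We call a chain \emph{circular} if its states can be placed on a circle so that every possible transition advances by an angle strictly between zero and half a turn. Its \emph{frustration index} $\gamma$ is the least stationary flow that violates this requirement, so that $\gamma=0$ exactly for circular chains.

\begin{enumerate}
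\item \textbf{A necessary and sufficient condition.}
All $\beta$-good schedules converge, for all $\beta>0$ and all starting vectors, if and only if the chain is not circular (Theorem~\ref{thm:main}). The condition depends only on the graph. For instance, one pair of opposite arcs is enough.

\item \textbf{Explicit exponential rates.}
Let $\gamma>0$, and let $\tau\le(1+\log(1/\pi_{\min}))/\mu$ be the Lov\'asz--Winkler mixing time. Every $\beta$-good schedule halves the rescaled residual within $O(\sqrt n\,\tau^2\gamma^{-2}\beta^{-3/2})$ steps (Theorem~\ref{thm:good}). For doubly stochastic chains, the Gauss--Southwell rule halves the largest residual entry within $O(n\tau/\gamma)$ steps (Theorem~\ref{thm:max}). In the latter bound, neither the exponent of $\tau$ nor that of $1/\gamma$ can be lowered.

\item \textbf{The optimal near-reversibility threshold.}
The Gauss--Southwell rule converges exponentially whenever $\eta_\infty<\sqrt{n-1}/n$. For every odd $n\ge3$ there is a chain with $\eta_\infty=\sqrt{n-1}/n$ on which it fails for some starting vector and some tie-breaking (Corollary~\ref{cor:threshold}).
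\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} collects notation and basic facts. Section~\ref{sec:circular} introduces circular chains and constructs a non-convergent schedule for each of them. Section~\ref{sec:noncircular} proves convergence for all other chains and compares the outcome with \cite{AGL}. Section~\ref{sec:heuristics} applies the results to the heuristics of \cite{RLGL,AGL} and gives examples. Two auxiliary proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

We first fix the norms and the parameters of the chain. We then record two monotonicity properties of RLGL and define the schedules that we study.

\subsection{Notation and conventions}

Vectors are rows, $\1$ is the all-ones vector, $e_i$ is the $i$-th basis vector, and $[n]=\{1,\dots,n\}$ with $n\ge2$. Inequalities, absolute values, and the positive and negative parts $v^+,v^-\ge0$ of a vector are taken entrywise. For $Z\subseteq[n]$ we write $v(Z)=\sum_{i\in Z}v_i$. A time interval $[s,s')$ is the set of integers $t$ with $s\le t<s'$.

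Throughout, $P$ is irreducible, $\pi$ is its stationary distribution, $\Pi=\operatorname{diag}(\pi)$ and $\pi_{\min}=\min_i\pi_i$. Self-loops are allowed. We set
\[
\|v\|_{2,\pi}=\Big(\sum_i\frac{v_i^2}{\pi_i}\Big)^{1/2},\qquad
\|v\|_{\infty,\pi}=\max_i\frac{|v_i|}{\pi_i},\qquad
\osc(v)=\max_i\frac{v_i}{\pi_i}-\min_i\frac{v_i}{\pi_i}.
\]
Since $\pi$ is a probability vector, $\|v\|_1\le\|v\|_{2,\pi}\le\|v\|_{\infty,\pi}$.

\subsection{Markov chains, Dirichlet energy and mixing time}

An \emph{arc} is a pair $(i,j)$ with $P_{ij}>0$, and its \emph{flow} is $Q_{ij}=\pi_iP_{ij}$. Both the flow out of a state $i$ and the flow into it equal $\pi_i$.

As in \cite{AGL}, we write $I-\Pi^{1/2}P\Pi^{-1/2}=\L-A$, where $\L$ is symmetric and
\[
A_{ij}=\frac{Q_{ij}-Q_{ji}}{2\sqrt{\pi_i\pi_j}}.
\]
The matrix $\L$ is positive semi-definite with kernel spanned by $\sqrt\pi$, and $\sqrt\pi A=0$. The Dirichlet energy is $\En(y)=\frac12y\L y^\top$, and the Poincar\'e constant $\mu$ is the smallest positive eigenvalue of $\L$. The irreversibility coefficients are
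\[
\kappa=\max_i\|A_{i,:}\|_2,\qquad \eta_\infty=\kappa/\mu.
\]

Let $D=(I-P+\1^\top\pi)^{-1}-\1^\top\pi$ be the deviation matrix, and put
\[
\tau=\max_{i,j}\frac{-D_{ij}}{\pi_j},\qquad G=D+\tau\1^\top\pi.
\]
In terms of hitting times, $-D_{ij}/\pi_j=\E_iT_j-\E_\pi T_j$ \cite[Chapter~2]{AF}. The number $\tau$ is the mixing time that Lov\'asz and Winkler define through optimal stopping rules \cite{LW}. The following standard facts are proved in the Appendix.

\begin{lemma}
\label{lem:green}
We have $G\ge0$, $G\1^\top=\tau\1^\top$, $\pi G=\tau\pi$, and
\begin{equation}
(I-P)G=G(I-P)=I-\1^\top\pi.
\label{eq:green}
\end{equation}
In each of the three norms above, $\|vG\|\le\tau\|v\|$. Moreover,
\[
\frac12\le\tau\le\frac{1+\log(1/\pi_{\min})}{\mu}.
\]
\end{lemma}

\subsection{RLGL algorithm}

Given $x_0\in\R^n$ and a \emph{schedule} $(i_t)_{t\ge0}$, the iteration is
\begin{equation}
x_{t+1}=x_t+r_{t,i_t}e_{i_t},\qquad r_{t+1}=r_t+r_{t,i_t}e_{i_t}(P-I).
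\label{eq:rlgl}
\end{equation}
In the language of \cite{RLGL}, $r_{t,i}$ is the \emph{cash} of state $i$, and an update distributes the cash of $i_t$ according to row $i_t$ of $P$. The total cash $r_t\1^\top$ is zero. The \emph{sign} of an update is the sign of $r_{t,i_t}$. We write $h_{t,i}=x_{t,i}/\pi_i$.

\begin{lemma}
\label{lem:monotone}
For every schedule, $\|r_t\|_1$ and $\max_ih_{t,i}$ are non-increasing, and $\min_ih_{t,i}$ is non-decreasing. In particular, for all times $s,s'$,
\begin{equation}
|x_{s'}-x_s|\le\osc(x_0)\,\pi.
\label{eq:range}
\end{equation}
Furthermore,
\begin{equation}
x_t=(x_t\1^\top)\pi-r_tG,\qquad\text{and hence}\qquad \osc(x_t)\le2\tau\|r_t\|_{\infty,\pi}.
\label{eq:osc}
\end{equation}
\end{lemma}

\begin{proof}
The vector $r_{t+1}$ is $r_t$ times a stochastic matrix. The updated state $j=i_t$ receives the value $h_{t+1,j}=\sum_i(Q_{ij}/\pi_j)h_{t,i}$, a convex combination of the old values. Finally, \eqref{eq:osc} follows from Lemma~\ref{lem:green} on multiplying \eqref{eq:green} by $x_t$.
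\end{proof}

We say that RLGL \emph{converges} if $r_t\to0$. If $x_0$ has positive entries, Lemma~\ref{lem:monotone} shows that the estimate $\hat\pi_t=x_t/\|x_t\|_1$ satisfies
\[
\|\hat\pi_t-\pi\|_1\le\frac{\tau\|r_t\|_1}{\min_ih_{0,i}}.
\]
Thus a rate for the residual is also a rate for the error.

\subsection{Selection rules}

\begin{defn}
Let $\alpha,\beta\in(0,1]$. A schedule is \emph{$\beta$-good} if
\[
r_{t,i_t}^2/\pi_{i_t}\ge\beta\|r_t\|_{2,\pi}^2\qquad\text{for all }t,
\]
and it is \emph{$\alpha$-maximal} if
\[
|r_{t,i_t}|/\pi_{i_t}\ge\alpha\|r_t\|_{\infty,\pi}\qquad\text{for all }t.
\]
\end{defn}

The first notion is called $\beta_{\rm norm}$-good in \cite{AGL}. As in Corollary~1 of that paper, the \emph{Gauss--Southwell rule} maximizes $|r_{t,i}|/\sqrt{\pi_i}$, so it is $(1/n)$-good. The second notion corresponds to the rescaling by $\pi_i$ of McSherry \cite{McSherry}. If $P$ is doubly stochastic, the $1$-maximal schedules are exactly the Gauss--Southwell schedules.

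\section{Circular Chains}
\label{sec:circular}

\subsection{The frustration index}

On a directed cycle, positive and negative cash can follow each other forever without meeting. The next definition describes the graphs on which this can happen.

\begin{defn}[Circular chains]
Given a placement $\phi:[n]\to\R/\Z$, an arc $(i,j)$ is \emph{forward} if $\phi_j-\phi_i\in(0,\frac12)$ modulo $1$. The \emph{frustration index} of $P$ is
\[
\gamma=\min_\phi\sum_{(i,j)\text{ not forward}}Q_{ij}\in[0,1].
\]
The chain is \emph{circular} if $\gamma=0$, that is, if some placement makes every arc forward.
\end{defn}

The name of the index is borrowed from the theory of signed graphs. We will work with a discrete description of placements.

\begin{lemma}
\label{lem:order}
Given signs $\sigma\in\{-1,1\}^n$ and a strict linear order $\prec$ on $[n]$, call an arc $(i,j)$ forward if
\begin{equation}
(i\prec j\text{ and }\sigma_i=\sigma_j)\qquad\text{or}\qquad(j\prec i\text{ and }\sigma_i=-\sigma_j).
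\label{eq:forward}
\end{equation}
Then $\gamma$ is the minimum over $(\sigma,\prec)$ of the flow on the arcs that are not forward.
\end{lemma}

\begin{proof}
Write $\phi_i=a_i+(1-\sigma_i)/4$ with $a_i\in[0,\frac12)$. Forward arcs stay forward under small perturbations of $\phi$, so in the minimum we may take the $a_i$ distinct. Let $i\prec j$ mean $a_i<a_j$. Modulo $1$, the difference $\phi_j-\phi_i$ is $a_j-a_i$ for equal signs and $a_j-a_i+\frac12$ for opposite signs. Hence the two meanings of ``forward'' agree. Every pair $(\sigma,\prec)$ arises in this way.
\end{proof}

\begin{prop}
\label{prop:gamma}
Every irreducible chain satisfies
\[
\gamma\ \ge\ \frac12\sum_{i,j}\min(Q_{ij},Q_{ji})\ \ge\ \frac12\Big(1-\frac{n}{\sqrt{n-1}}\,\eta_\infty\Big).
\]
\end{prop}

\begin{proof}
A self-loop is never forward, and two opposite arcs are never both forward. This gives the first inequality. For the second, the Cauchy--Schwarz inequality yields
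\[
1-\sum_{i,j}\min(Q_{ij},Q_{ji})=\sum_{i\ne j}\sqrt{\pi_i\pi_j}\,|A_{ij}|
\le\Big(1-\sum_i\pi_i^2\Big)^{1/2}\sqrt n\,\kappa\le\sqrt{n-1}\,\mu\,\eta_\infty.
\]
The $n-1$ positive eigenvalues of $\L$ sum to $\sum_i(1-P_{ii})\le n$, so $\mu\le n/(n-1)$.
\end{proof}

In particular, a chain with a self-loop or a pair of opposite arcs is not circular, and every chain satisfying \eqref{eq:near} has $\gamma>1/4$.

\subsection{RLGL can oscillate on every circular chain}

The following orbit uses a fixed sweep order in which every cycle has an even number of backward arcs. Its periodicity is thus an instance of Schneider's theorem \cite{Schneider}. What matters for us is that each of its updates is also a greedy one.

\begin{prop}
\label{prop:wave}
If $P$ is circular, there are a positive vector $x_0$ and a schedule that is both $1$-maximal and $\pi_{\min}$-good, for which RLGL does not converge.
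\end{prop}

\begin{proof}
Take $(\sigma,\prec)$ making all arcs forward, set $h_{0,i}=2-\sigma_i$, and sweep the states repeatedly in the order $\prec$. We show by induction along $\prec$ that the first sweep changes the value of each state $j$ to $2+\sigma_j$. Let $(i,j)$ be an arc. If $i\prec j$, then $i$ has already been updated and has the value $2+\sigma_i=2+\sigma_j$. If $j\prec i$, then $i$ still has the value $2-\sigma_i=2+\sigma_j$. The new value of $j$ is an average of these values, which proves the claim.

Condition \eqref{eq:forward} is unchanged when $\sigma$ is replaced by $-\sigma$, so the argument applies to every sweep. Thus all values stay in $\{1,3\}$, and $|r_{t,i_t}|=2\pi_{i_t}$ for all $t$. In particular, $r_t\not\to0$. For every $j$, the number $r_{t,j}/\pi_j$ is an average of values minus $h_{t,j}$. Hence $\|r_t\|_{2,\pi}\le\|r_t\|_{\infty,\pi}\le2$, and the schedule is $1$-maximal and $\pi_{\min}$-good.
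\end{proof}

\section{Convergence for All Non-Circular Chains}
\label{sec:noncircular}

We now prove the converse of Proposition~\ref{prop:wave}. By \eqref{eq:range}, a state whose updates all have one sign can move only a bounded amount of cash. A long run of large updates therefore involves many changes of sign. The order in which the states change sign defines a placement on the circle, and we will charge the arcs that are not forward in this placement to cancelled cash.

\subsection{Counting changes of sign}

\begin{prop}
\label{prop:partition}
Let $\gamma>0$ and $\theta>0$, and suppose that $|r_{t,i_t}|\ge\theta\pi_{i_t}$ for all $t<T$. Then $[0,T)$ can be partitioned into at most
\[
1+\frac{8\|r_0\|_1}{\gamma\theta}
\]
intervals $K$, each with the following property. There is a set $Z_K\subseteq[n]$ with $\pi(Z_K)>\gamma/4$ such that no state of $Z_K$ has updates of both signs during $K$.
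\end{prop}

In the rest of this subsection we assume these hypotheses and consider only updates before time $T$. We call $t$ a \emph{turning time} of the state $i=i_t$ if the next update of $i$ has the opposite sign or does not exist. The sign of a turning time is the sign of its update. The turning times of a state have alternating signs, and we denote their number by $N_i$.

An update of $i$ at time $t$ sends a \emph{parcel} of amount $r_{t,i}P_{ij}$ along each arc $(i,j)$, including a possible self-loop. We also regard $r_{0,j}$ as a parcel sent to $j$ before time $0$. A parcel sent to $j$ is \emph{collected} by the first strictly later update of $j$, if there is one. It is \emph{lost} if it is never collected, or if it is collected by an update of the opposite sign. Let $\ell_{ij}$ be the number of lost parcels that are sent along $(i,j)$ at turning times of $i$.

\begin{lemma}
\label{lem:lost}
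We have $\sum_{i,j}Q_{ij}\ell_{ij}\le\|r_0\|_1/\theta$.
\end{lemma}

\begin{proof}
Call the absolute value of the amount of a parcel its size. The total size of all parcels is $\|r_0\|_1+\sum_{t<T}|r_{t,i_t}|$. By \eqref{eq:rlgl}, $r_{t,i_t}$ is the sum of the amounts collected at time $t$. So the parcels collected at time $t$ that are not lost have total size at least $|r_{t,i_t}|$. It follows that the lost parcels have total size at most $\|r_0\|_1$. Each parcel sent along $(i,j)$ has size at least $\theta Q_{ij}$.
\end{proof}

For an arc $(i,j)$ with $i\ne j$, list the turning times of $i$ and $j$ in chronological order. Recording the state and the sign of each gives a word in the letters $i^+,i^-,j^+,j^-$. A pair of consecutive letters is \emph{regular} if it has the form
\[
i^{\sigma}j^{\sigma}\qquad\text{or}\qquad j^{\sigma}i^{-\sigma},
\]
and \emph{irregular} otherwise. In the orbit of Proposition~\ref{prop:wave}, all pairs are regular. Let $d_{ij}$ be the number of irregular pairs. For a self-loop, put $d_{ii}=N_i$.

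An irregular pair need not cause a loss on its own arc, because $j$ may turn many times while $i$ is idle. The next lemma shows that this effect disappears after summing against the stationary flow.

\begin{lemma}
\label{lem:irregular}
Every arc satisfies $d_{ij}\le4\ell_{ij}+N_j-N_i$. Consequently,
\[
\sum_{i,j}Q_{ij}d_{ij}\le4\|r_0\|_1/\theta.
\]
\end{lemma}

\begin{proof}
A parcel sent along a self-loop at a turning time is lost, so $d_{ii}=\ell_{ii}$. Now let $i\ne j$. The first update of $j$ after a given time has the same sign as the first turning time of $j$ after that time, and one exists if and only if the other does. Hence the parcel sent to $j$ at a letter $i^\sigma$ is lost unless the next $j$-letter exists and equals $j^\sigma$.

Group the $i$-letters into maximal blocks of consecutive letters. For a block $b$, let $m_b$ be its length and $\ell_b$ its number of lost parcels. Let $a_b=1$ if the block is preceded by a $j$-letter that forms an irregular pair with its first letter, and $a_b=0$ otherwise. Let $z_b=1$ if the parcel of its last letter is lost, and $z_b=0$ otherwise. Thus $z_b=1$ exactly when the block ends the word or its last letter begins an irregular pair.

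Let $f=1$ if the word ends with an $i$-letter, and $f=0$ otherwise. The number of irregular pairs that contain an $i$-letter is
\[
\sum_b(m_b-1+a_b+z_b)-f.
\]
There are $N_i-\sum_b(m_b-1)$ blocks, and all but $f$ of them are followed by a $j$-letter. So the number of pairs of two $j$-letters is at most $N_j-N_i+\sum_b(m_b-1)+f$. Adding the two counts gives
\[
d_{ij}\le N_j-N_i+\sum_bc_b,\qquad c_b:=2(m_b-1)+a_b+z_b.
\]

It remains to check that $c_b\le4\ell_b$. The signs within a block alternate. If $m_b$ is even or $z_b=1$, then $\ell_b\ge m_b/2$, and so $c_b\le2m_b\le4\ell_b$. Otherwise $m_b$ is odd and $z_b=0$. Then the block begins and ends with the same letter $i^\sigma$ and is followed by $j^\sigma$. The preceding $j$-letter, if any, is $j^{-\sigma}$, so $a_b=0$. In this case $\ell_b=(m_b-1)/2$ and $c_b=4\ell_b$.

Finally, $\sum_{i,j}Q_{ij}(N_j-N_i)=0$ by stationarity. The second assertion now follows from Lemma~\ref{lem:lost}.
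\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
Call an interval $K\subseteq[0,T)$ \emph{complete} if the set $S$ of states with a turning time in $K$ has $\pi(S)\ge1-\gamma/4$. For such an interval, order the states of $S$ by their first turning times in $K$, and give them the signs of these turning times. Extend the order and the signs to $[n]$ arbitrarily. By Lemma~\ref{lem:order}, the arcs that are not forward carry flow at least $\gamma$. The arcs with an endpoint outside $S$ carry flow at most $\gamma/2$. Hence the non-forward arcs inside $S$ carry flow at least $\gamma/2$.

Let $(i,j)$ be such an arc with $i\ne j$, and consider the first two letters of its word that lie in $K$. If they belong to the same state, they form an irregular pair. Otherwise they are the first turning times of $i$ and $j$ in $K$, and the pair is irregular because \eqref{eq:forward} fails. If $i=j$, then $K$ contains a turning time counted by $d_{ii}$. Disjoint intervals use different pairs and different turning times, so each of them contributes at least $\gamma/2$ to $\sum Q_{ij}d_{ij}$. By Lemma~\ref{lem:irregular}, there are at most $8\|r_0\|_1/(\gamma\theta)$ disjoint complete intervals.

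Starting from time $0$, repeatedly cut off the shortest complete interval. At most one incomplete interval remains at the end. If $K=[s,s')$ is any interval of this partition, then $[s,s'-1)$ is not complete. So the set $Z_K$ of states without a turning time in $[s,s'-1)$ has $\pi(Z_K)>\gamma/4$. A state with updates of both signs in $K$ has two successive updates of opposite signs there, and the earlier one is a turning time in $[s,s'-1)$. Such a state is not in $Z_K$.
\end{proof}

\subsection{Bounding the moved cash}

Proposition~\ref{prop:partition} controls only the states of $Z_K$. Mixing extends this control to all states. For an interval $K=[s,s')$, define
\[
u_K^\pm=\sum_{t\in K}r_{t,i_t}^\pm e_{i_t},\qquad U_K^\pm=\|u_K^\pm\|_1,\qquad \delta_K=\|r_s\|_1-\|r_{s'}\|_1,
\]
and put $u_K=u_K^++u_K^-$ and $U_K=U_K^++U_K^-$. Thus $U_K$ is the total amount of cash moved during $K$. Note that $u_K^+-u_K^-=x_{s'}-x_s$, and therefore
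\begin{equation}
U_K=2\min(U_K^+,U_K^-)+|(x_{s'}-x_s)\1^\top|.
\label{eq:drift}
\end{equation}

\begin{lemma}
\label{lem:transport}
For every schedule, every interval $K=[s,s')$, every $Z\subseteq[n]$ and either sign,
\begin{align}
u_K&\le U_K\pi+|r_s|G,\label{eq:ta}\\
\pi(Z)U_K^\pm&\le u_K^\pm(Z)+\tfrac\tau2\|r_s\|_1,\label{eq:tb}\\
\pi(Z)U_K^\pm&\le u_K^\pm(Z)+\tau\pi(Z)\|r_{s'}^\pm\|_{\infty,\pi}+\tfrac\tau2\delta_K.\label{eq:tc}
\end{align}
\end{lemma}

\begin{proof}
The two vectors $r_t^\pm+r_{t,i_t}^\pm e_{i_t}(P-I)$ are nonnegative, and their difference is $r_{t+1}$. So they equal $r_{t+1}^\pm+k_t$, where $k_t\ge0$ is their entrywise minimum. With $k=\sum_{t\in K}k_t$, summation gives
\[
u_K^\pm(I-P)=r_s^\pm-r_{s'}^\pm-k.
\]
The left side has sum zero. Hence $\|r_{s'}^\pm+k\|_1=\|r_s^\pm\|_1=\frac12\|r_s\|_1$ and $\|k\|_1=\frac12\delta_K$. Multiplying by $G$ and using \eqref{eq:green}, we obtain
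\[
u_K^\pm-U_K^\pm\pi=r_s^\pm G-(r_{s'}^\pm+k)G.
\]
Since $G\ge0$, dropping the last term and adding over both signs gives \eqref{eq:ta}. Dropping $r_s^\pm G$ instead and summing over $Z$ gives
\[
\pi(Z)U_K^\pm\le u_K^\pm(Z)+\big((r_{s'}^\pm+k)G\big)(Z).
\]
By Lemma~\ref{lem:green}, the last term is at most $\tau\|r_{s'}^\pm+k\|_1$, and also at most $\tau\pi(Z)\|r_{s'}^\pm\|_{\infty,\pi}+\tau\|k\|_1$.
\end{proof}

\subsection{RLGL with good schedules}

Bounding $\osc(x_0)$ directly by $\|r_0\|_{2,\pi}$ would cost a factor $\pi_{\min}^{-1/2}$, which can be exponential in $n$. We avoid this by splitting the iterate into a part with moderate oscillation and a part with little cash.

\begin{theo}
\label{thm:good}
Let $P$ be irreducible with $\gamma>0$. For every $x_0$ and every $\beta$-good schedule,
\[
\|r_t\|_1\le2^{1-t/T_0}\,\|r_0\|_{2,\pi}\quad\text{for all }t\ge0,\qquad\text{where}\quad
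T_0=\frac{10^4\sqrt n\,\tau^2}{\gamma^2\beta^{3/2}}.
\]
For the Gauss--Southwell rule one can take $T_0=10^4\,(n\tau/\gamma)^2$.
\end{theo}

\begin{proof}
We may assume that $R:=\|r_0\|_{2,\pi}>0$. Let $T$ be any integer such that $\|r_t\|_{2,\pi}>R/2$ for all $t<T$. We show that $T\le T_0$. With $\theta=\sqrt\beta R/2$, we have
\begin{equation}
|r_{t,i_t}|\ge\theta\sqrt{\pi_{i_t}}\ge\theta\pi_{i_t},\qquad t<T.
\label{eq:threshold}
\end{equation}
Write $u=u_{[0,T)}$ and $U=U_{[0,T)}$.

\emph{Step 1: splitting the iterate.}
Put $\Lambda=32\tau R^2/\theta=64\tau R/\sqrt\beta$. Write $r_0=v+w$, where $w$ keeps the entries with $|r_{0,i}|>\Lambda\pi_i$ and $v$ keeps the others. Then $\|v\|_{\infty,\pi}\le\Lambda$ and $\|w\|_1\le R^2/\Lambda$. By \eqref{eq:osc}, $x_0$ is the sum of
\[
x_0'=(x_0\1^\top)\pi-vG\qquad\text{and}\qquad x_0''=-wG.
\]
The residual of $x_0''$ is $r_0''=w-(w\1^\top)\pi$. Therefore
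\[
\osc(x_0')\le2\tau\Lambda,\qquad \|r_0''\|_1\le\frac{\theta}{16\tau}.
\]
Run \eqref{eq:rlgl} from $x_0'$ and from $x_0''$ with the same sequence $(i_t)$. By linearity, $x_t=x_t'+x_t''$. Lemmas~\ref{lem:monotone} and~\ref{lem:transport} apply to both runs, since they hold for every schedule. Let $U_K''$ be the cash moved during $K$ in the run from $x_0''$.

\emph{Step 2: the run from $x_0''$ moves little cash.}
Starting from time $0$, repeatedly cut off the shortest interval in which the updated states have total $\pi$-measure at least $1/2$. By \eqref{eq:threshold}, the original run moves at least $\theta/2$ in each of these intervals. Including a possible remainder, this partitions $[0,T)$ into at most $2U/\theta+1$ intervals.

Remove the last step from one of them. The states not updated in the remaining steps have measure greater than $1/2$. By \eqref{eq:tb} for both signs, the run from $x_0''$ moves at most $2\tau\|r_0''\|_1$ in these steps. In the last step it moves at most $\|r_0''\|_1\le2\tau\|r_0''\|_1$. Each interval thus contributes at most $\theta/4$, and
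\begin{equation}
U_{[0,T)}''\le U/2+\theta/4.
\label{eq:small}
\end{equation}

\emph{Step 3: bounding $U$.}
Now use the partition of Proposition~\ref{prop:partition}. Since $\|r_0\|_1\le R$, it has at most $17/(\gamma\sqrt\beta)$ intervals. For each of them, at least one of $u_K^+$ and $u_K^-$ vanishes on a subset of $Z_K$ of measure greater than $\gamma/8$. So \eqref{eq:tb} gives $\min(U_K^+,U_K^-)\le4\tau R/\gamma$. Applying \eqref{eq:range} to the run from $x_0'$, we also have $|(x_{s'}-x_s)\1^\top|\le2\tau\Lambda+U_K''$. By \eqref{eq:drift} and $\tau\le2\tau^2$,
\[
U_K\le\frac{8\tau R}{\gamma}+\frac{128\tau^2R}{\sqrt\beta}+U_K''\le\frac{144\tau^2R}{\gamma\sqrt\beta}+U_K''.
\]
Summing over $K$ and using \eqref{eq:small}, we find
\[
U\le\frac{2\cdot17\cdot144\,\tau^2R}{\gamma^2\beta}+\frac\theta2\le\frac{4897\,\tau^2R}{\gamma^2\beta}.
\]

\emph{Step 4: counting steps.}
By \eqref{eq:threshold}, the Cauchy--Schwarz inequality, \eqref{eq:ta} and Lemma~\ref{lem:green},
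\[
T\theta\le\sum_i\frac{u_i}{\sqrt{\pi_i}}\le\sqrt n\,\|u\|_{2,\pi}\le\sqrt n\,(U+\tau R)\le\frac{4899\sqrt n\,\tau^2R}{\gamma^2\beta}.
\]
Hence $T\le T_0$.

\emph{Step 5: iteration.}
Let $t_0=0$, and let $t_{m+1}$ be the first time after $t_m$ at which $\|r_t\|_{2,\pi}\le\frac12\|r_{t_m}\|_{2,\pi}$. The argument above, restarted at $t_m$, gives $t_{m+1}-t_m\le T_0$. (This is trivial if $r_{t_m}=0$.) If $t_m\le t<t_{m+1}$, then $m\ge t/T_0-1$, and
\[
\|r_t\|_1\le\|r_{t_m}\|_1\le\|r_{t_m}\|_{2,\pi}\le2^{-m}R.\qedhere
\]
\end{proof}

\subsection{A faster rate for maximal schedules}

For $\alpha$-maximal schedules we measure time by the \emph{work}
\[
W_t=\sum_{s<t}\pi_{i_s}.
\]
For a doubly stochastic chain, $W_t=t/n$. For the simple random walk on an Eulerian digraph, $\pi_i$ is proportional to the out-degree of $i$, so $W_t$ is the normalized cost used in the experiments of \cite{AGL}.

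\begin{theo}
\label{thm:max}
Let $P$ be irreducible with $\gamma>0$. For every $x_0$ and every $\alpha$-maximal schedule,
\[
\|r_t\|_1\le2^{1-W_t/C}\,\|r_0\|_{\infty,\pi}\quad\text{for all }t\ge0,
\]
where $C=280\,\tau/\gamma$ if $\alpha=1$, and $C=280\,\tau\log_2(2/\gamma)/(\alpha^2\gamma)$ if $\alpha<1$.
\end{theo}

\begin{proof}
Let $\Lambda=\|r_0\|_{\infty,\pi}>0$, and let $T$ be such that $\|r_t\|_{\infty,\pi}>\Lambda/2$ for all $t<T$. It suffices to show that $W_T\le C$. Indeed, each step has work at least $\pi_{\min}$, so the norm is then halved in finite time, and we can iterate as in Step~5 above.

Apply Proposition~\ref{prop:partition} with $\theta=\alpha\Lambda/2$. Since $\|r_0\|_1\le\Lambda$, the partition has at most $17/(\alpha\gamma)$ intervals $K$, and $\sum_K\delta_K\le\Lambda$. By \eqref{eq:osc}, $\osc(x_0)\le2\tau\Lambda$. Each state of $Z_K$ moves in one direction during $K$, so \eqref{eq:range} gives
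\begin{equation}
u_K(Z_K)\le2\tau\Lambda\,\pi(Z_K).
\label{eq:onZ}
\end{equation}

\emph{The case $\alpha=1$.}
We claim that $M_t=\min(\|r_t^+\|_{\infty,\pi},\|r_t^-\|_{\infty,\pi})$ is non-increasing. If the update at time $t$ is positive, then $M_t=\|r_t^-\|_{\infty,\pi}$ by maximality, and $r_{t+1}^-\le r_t^-$. The negative case is symmetric. Hence, for each $K=[s,s')$, one of the two signs satisfies $\|r_{s'}^\pm\|_{\infty,\pi}\le\Lambda$. For that sign, \eqref{eq:tc} and \eqref{eq:onZ} give $U_K^\pm\le3\tau\Lambda+2\tau\delta_K/\gamma$. By \eqref{eq:drift} and \eqref{eq:range},
\[
U_K\le8\tau\Lambda+4\tau\delta_K/\gamma.
\]
Therefore $\theta W_T\le\sum_KU_K\le140\,\tau\Lambda/\gamma$, which gives $W_T\le280\,\tau/\gamma$.

\emph{The case $\alpha<1$.}
Fix $K=[s,s')$. Put $B=2\tau\Lambda+4\tau\delta_K/\gamma$, and $V_t=U_{[s,t)}$ for $s\le t\le s'$. Apply \eqref{eq:tc} and \eqref{eq:tb} to $[s,t)$ and $Z_K$, add over both signs, and use \eqref{eq:onZ}. This gives
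\[
V_t\le B+2\tau\|r_t\|_{\infty,\pi}\qquad\text{and}\qquad V_t\le2\tau\Lambda+4\tau\Lambda/\gamma\le3B/\gamma.
\]
The steps $t\in K$ with $V_t\le2B$ form an initial segment of $K$, and their total work is at most $2B/\theta+1$. At every later step, $\|r_t\|_{\infty,\pi}\ge V_t/(4\tau)$. Since $1+y\ge2^y$ on $[0,1]$, such a step satisfies
\[
V_{t+1}\ge\Big(1+\frac{\alpha\pi_{i_t}}{4\tau}\Big)V_t\ge2^{\alpha\pi_{i_t}/(4\tau)}\,V_t.
\]
During these steps $V_t$ stays between $2B$ and $3B/\gamma$, so their total work is at most $4\tau L/\alpha$, where $L=\log_2(2/\gamma)\ge1$. Using $1\le2\tau$, the work in $K$ is at most
\[
\frac{2B}\theta+1+\frac{4\tau L}\alpha\le\frac{14\tau L}\alpha+\frac{16\tau\delta_K}{\alpha\gamma\Lambda}.
\]
Summing over $K$ gives $W_T\le254\,\tau L/(\alpha^2\gamma)$.
\end{proof}

For a non-circular doubly stochastic chain, Theorem~\ref{thm:max} and Lemma~\ref{lem:green} show that the Gauss--Southwell rule converges at a rate per step of at least
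\[
\frac{\gamma\log2}{280\,n\tau}\ \ge\ \frac{\gamma\log2}{280\,(1+\log n)}\cdot\frac\mu n.
\]
If $\gamma$ is bounded below, this is within a logarithmic factor of the rate $\mu/n$ that \cite{AGL} obtains for reversible chains.

We can now state the characterization.

\begin{theo}
\label{thm:main}
For an irreducible chain $P$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is not circular.
\item[(ii)] For every $\beta\in(0,1]$ and every $x_0$, RLGL converges exponentially under every $\beta$-good schedule.
\item[(iii)] For every positive $x_0$, RLGL converges under every $\pi_{\min}$-good schedule.
\item[(iv)] For every positive $x_0$, RLGL converges under every $1$-maximal schedule.
\end{enumerate}
If $P$ is doubly stochastic, (iv) says that the Gauss--Southwell rule converges for every positive $x_0$ and every way of breaking ties.
\end{theo}

\begin{proof}
By Theorems~\ref{thm:good} and~\ref{thm:max}, (i) implies the other statements. If (i) fails, Proposition~\ref{prop:wave} shows that they all fail.
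\end{proof}

\subsection{Nearly reversible chains revisited}

\begin{corollary}
\label{cor:threshold}
If $\eta_\infty<\sqrt{n-1}/n$, then RLGL converges exponentially under every $\beta$-good schedule, and in particular under the Gauss--Southwell rule. For every odd $n\ge3$ there is a chain with $\eta_\infty=\sqrt{n-1}/n$ on which the Gauss--Southwell rule fails to converge, for some positive $x_0$ and some way of breaking ties.
\end{corollary}

\begin{proof}
The first statement follows from Proposition~\ref{prop:gamma} and Theorem~\ref{thm:good}. For the second, let $n=2m+1$, and let the chain on $\Z/n\Z$ jump from $i$ to each of $i+1,\dots,i+m$ with probability $1/m$. It is doubly stochastic, and the placement $\phi_i=i/n$ shows that it is circular. So Proposition~\ref{prop:wave} gives a non-convergent Gauss--Southwell schedule. We have $\L_{ii}=1$ and, for $i\ne j$, $\L_{ij}=-1/(n-1)$ and $|A_{ij}|=1/(n-1)$. Hence $\mu=n/(n-1)$, $\kappa=1/\sqrt{n-1}$ and $\eta_\infty=\sqrt{n-1}/n$.
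\end{proof}

For very small $\eta_\infty$, the rate of Theorem~\ref{thm:good} can be weaker than that of \cite[Theorem~7]{AGL}. In that regime their perturbation argument can itself be tightened, by comparing the perturbation directly with the observed residual.

\begin{prop}
\label{prop:energy}
Let $y_t=x_t\Pi^{-1/2}$. If the schedule is $\beta$-good and $\eta_\infty<\sqrt\beta/2$, then
\[
\En(y_{t+1})\le\big(1-\mu(\beta-2\eta_\infty\sqrt\beta)\big)\,\En(y_t).
\]
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The contraction factor in \cite[Theorem~7]{AGL} is $1-\mu(\tilde\beta-\eta_\infty^2)$, where $\tilde\beta^{1/2}=(1-X)\sqrt\beta-X$ for a number $X\ge\eta_\infty$. Thus $\tilde\beta-\eta_\infty^2\le\beta-2\eta_\infty\sqrt\beta$. Proposition~\ref{prop:energy} therefore applies whenever that theorem does, and its rate is at least as large.
\end{remark}

\section{Heuristics and Examples}
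\label{sec:heuristics}

\subsection{Convergence of residual-based heuristics}

The heuristics used in practice do not know $\pi$. The rules \texttt{MaxC} \cite{RLGL}, \texttt{GSD} and \texttt{GSD-deg} \cite{AGL} maximize $|r_{t,j}|/w_{t,j}$, with $w_{t,j}$ equal to $1$, $\sqrt{x_{t,j}}$ and $\sqrt{d_j^+x_{t,j}}$, respectively. Here $d_j^+$ is the out-degree. The rule \texttt{Theta} \cite{RLGL} visits the states cyclically. It updates the visited state $j$ only if $|r_{t,j}|\ge(\frac1n\sum_i|r_{t',i}|^p)^{1/p}$, where $p\ge1$ and $t'$ is the start of the current sweep.

\begin{corollary}
If $P$ is irreducible and not circular, and $x_0$ is positive, then RLGL converges exponentially under each of \texttt{MaxC}, \texttt{GSD}, \texttt{GSD-deg} and \texttt{Theta}.
\end{corollary}

\begin{proof}
A schedule with $|r_{t,i_t}|\ge c\|r_t\|_1$ for all $t$ and some $c\in(0,1]$ is $(c^2\pi_{\min})$-good, so Theorem~\ref{thm:good} applies to it. For the first three rules, Lemma~\ref{lem:monotone} keeps the weights between two positive constants $w_-$ and $w_+$, and we can take $c=w_-/(nw_+)$. For \texttt{Theta}, the threshold is at least $\|r_{t'}\|_1/n\ge\|r_t\|_1/n$. So the updates that are carried out satisfy the condition with $c=1/n$. The threshold is also at most $\max_i|r_{t',i}|$, so every sweep contains an update.
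\end{proof}

\subsection{A sign-separated rule for arbitrary chains}

The orbit of Proposition~\ref{prop:wave} interleaves positive and negative updates. Separating them removes the obstruction. The rule below is a signed version of the threshold rule used in push algorithms for PageRank \cite{ACL}.

Fix a positive vector $w$, and put $\theta_m=2^{-m}\max_i|r_{0,i}|/w_i$. Stage $m=1,2,\dots$ has two parts:
\begin{enumerate}
\item as long as some state has $r_i>\theta_mw_i$, update such a state;
\item then, as long as some state has $r_i<-\theta_mw_i$, update such a state.
\end{enumerate}

\begin{prop}
Let $P$ be any irreducible chain, and let $\chi=\max_i(w_i/\pi_i)/\min_i(w_i/\pi_i)$. In each stage, every state is updated at most $8\chi\tau$ times. After stage $m$ we have $|r|\le\theta_mw$.
\end{prop}

\begin{proof}
By induction, $|r|\le2\theta_mw$ at the start of stage $m$. By \eqref{eq:osc}, the iterate then has oscillation at most $4\tau\theta_m\max_i(w_i/\pi_i)$. During either part, each $h_j$ is monotone and changes by more than $\theta_m\min_i(w_i/\pi_i)$ whenever $j$ is updated. By \eqref{eq:range}, restarted at the beginning of the stage, this happens at most $4\chi\tau$ times. The first part ends with $r^+\le\theta_mw$. The second part does not increase $r^+$ and ends with $r^-\le\theta_mw$.
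\end{proof}

\subsection{Examples}

\paragraph{PageRank.}
Let $P=\varepsilon P_0+(1-\varepsilon)\1^\top v$, where $P_0$ is stochastic, $v$ is a positive probability vector and $0\le\varepsilon<1$. Then $\pi\ge(1-\varepsilon)v$, so $Q_{ij}\ge(1-\varepsilon)^2v_iv_j$. Proposition~\ref{prop:gamma} gives $\gamma\ge(1-\varepsilon)^2/2$, so our results cover every damping factor. By comparison, if $P_0$ is the directed cycle and $v$ is uniform, \eqref{eq:near} requires $\varepsilon=O(1/n)$ \cite{AGL}.

\paragraph{A biased cycle.}
On $\Z/n\Z$ with $n\ge3$, let $P_{i,i+1}=2/3$ and $P_{i,i-1}=1/3$. Here $\kappa=\sqrt2/6$ and $\mu$ is of order $n^{-2}$, so $\eta_\infty$ is of order $n^2$. Nevertheless, $\gamma\ge1/3$ by Proposition~\ref{prop:gamma}. The walk has drift $1/3$, so $\tau\le\max_{i,j}\E_iT_j\le3n$. By Theorem~\ref{thm:max}, the Gauss--Southwell rule has rate at least of order $n^{-2}$, whereas $\mu/n$ is of order $n^{-3}$.

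\paragraph{The dependence on $\gamma$.}
On $\Z/3\Z$, let $P_{ii}=\varepsilon$ and $P_{i,i+1}=1-\varepsilon$, with $0<\varepsilon\le1/4$. Then $\gamma=\varepsilon$ and $\mu=\frac32(1-\varepsilon)$, so $\tau\le3$. Let $\lambda=-(1+\sqrt{1-4\varepsilon})/2$. It satisfies $\lambda^3=(1-\varepsilon)\lambda+\varepsilon$ and $1-2\varepsilon\le|\lambda|<1$. Suppose that
\[
(x_i,x_{i-1},x_{i-2})=(2,2,2)+c\,(1,\lambda,\lambda^2),\qquad c\ne0.
\]
The absolute residuals of these states are in the ratio $1:|\lambda|:1-|\lambda|$. So the Gauss--Southwell rule selects $i$, without a tie, and sets $x_i=2+c\lambda^3$. This is the same configuration with $(i,c)$ replaced by $(i-1,c\lambda)$. Hence
\[
\|r_t\|_1=|\lambda|^t\|r_0\|_1\ge(1-2\gamma)^t\|r_0\|_1.
\]
Letting $\varepsilon\to0$ shows that the exponent of $1/\gamma$ in Theorem~\ref{thm:max} cannot be lowered.

\paragraph{The dependence on $\tau$.}
The two-state chain with $P_{12}=P_{21}=\varepsilon\in(0,1/2]$ has $\gamma\ge1/2$ and $\tau=1/(2\varepsilon)$. Every update multiplies the residual by $1-\varepsilon$. So the exponent of $\tau$ in Theorem~\ref{thm:max} cannot be lowered either.

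\section{Conclusion and Further Research}

For single-coordinate RLGL, the convergence of all good schedules is a property of the transition graph. It holds exactly when the chain is not circular, and the rate is then controlled by the mixing time and the frustration index. This answers the question of \cite{AGL} about structural conditions for this class of schedules.

Several questions remain. We do not expect the bound of Theorem~\ref{thm:good} to be sharp, and we do not know whether the reversible rate $\beta\mu$ can be matched under a condition on $\gamma$ and $\pi$ alone. Our counterexamples to the Gauss--Southwell rule are doubly stochastic and rely on ties. They do not determine its behavior on other circular chains, or under a prescribed tie-breaking rule. Finally, the analysis requires every update to be large, so it does not cover block rules such as \texttt{LocalGSD} \cite{AGL}.

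\begin{thebibliography}{99}

\bibitem{AF}
D.~Aldous and J.~A. Fill.
\emph{Reversible Markov Chains and Random Walks on Graphs}.
Unfinished monograph, 2002, recompiled 2014.

\bibitem{ACL}
R.~Andersen, F.~Chung and K.~Lang.
Local graph partitioning using PageRank vectors.
In \emph{Proceedings of FOCS}, 2006.

\bibitem{RLGL}
K.~Avrachenkov, P.~Brown and N.~Litvak.
Red Light Green Light method for solving large Markov chains.
\emph{Journal of Scientific Computing} 93, 2022. arXiv:2008.02710.

\bibitem{AGL}
K.~Avrachenkov, L.~Gregoris and N.~Litvak.
Computing stationary distribution via Dirichlet-energy minimization by coordinate descent.
arXiv:2603.06391, 2026.

\bibitem{EPP}
D.~Elboim, Y.~Peres and R.~Peretz.
The asynchronous DeGroot dynamics.
arXiv:2209.05764, 2022.

\bibitem{FS}
A.~Frommer and D.~B. Szyld.
On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations.
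arXiv:2209.03757, 2022.

\bibitem{LW}
L.~Lov\'asz and P.~Winkler.
Reversal of Markov chains and the forget time.
\emph{Combinatorics, Probability and Computing} 7:189--204, 1998.

\bibitem{LM}
B.~Lubachevsky and D.~Mitra.
A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius.
\emph{Journal of the ACM} 33:130--150, 1986.

\bibitem{McSherry}
F.~McSherry.
A uniform approach to accelerated PageRank computation.
In \emph{Proceedings of WWW}, 2005.

\bibitem{Schneider}
H.~Schneider.
Theorems on M-splittings of a singular M-matrix which depend on graph structure.
\emph{Linear Algebra and its Applications} 58:407--424, 1984.

\bibitem{XC}
W.~Xia and M.~Cao.
Sarymsakov matrices and asynchronous implementation of distributed coordination algorithms.
\emph{IEEE Transactions on Automatic Control} 59, 2014.

\end{thebibliography}

\newpage
\section*{Appendix}

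\begin{proof}[Proof of Lemma~\ref{lem:green}]
The definition of $D$ gives $D\1^\top=0$, $\pi D=0$ and $(I-P)D=D(I-P)=I-\1^\top\pi$. These imply the identities for $G$, and $G\ge0$ by the choice of $\tau$. The bounds in $\|\cdot\|_1$ and $\|\cdot\|_{\infty,\pi}$ follow from $G\1^\top=\tau\1^\top$ and $\pi G=\tau\pi$, respectively. By the Cauchy--Schwarz inequality,
\[
(vG)_j^2\le\tau\pi_j\sum_i\frac{v_i^2}{\pi_i}G_{ij}.
\]
Dividing by $\pi_j$ and summing over $j$ gives the bound in $\|\cdot\|_{2,\pi}$.

The diagonal of \eqref{eq:green} gives $1-\pi_j\le G_{jj}\le\tau$ for all $j$. Hence $\tau\ge1-\pi_{\min}\ge1/2$.

For the upper bound, let $H_s=e^{s(P-I)}$ for real $s\ge0$. The vector $y(s)=(e_i-\pi)H_s\Pi^{-1/2}$ is orthogonal to $\sqrt\pi$ and satisfies $y'=-y(\L-A)$. Therefore
\[
\frac{d}{ds}\|y\|_2^2=-2y\L y^\top\le-2\mu\|y\|_2^2.
\]
Since $\|y(0)\|_2\le\pi_i^{-1/2}$, we obtain $|(H_s)_{ij}/\pi_j-1|\le e^{-\mu s}/\pi_{\min}$. As $D=\int_0^\infty(H_s-\1^\top\pi)\,ds$ and $H_s\ge0$,
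\[
-\frac{D_{ij}}{\pi_j}\le\int_0^\infty\min\Big(1,\frac{e^{-\mu s}}{\pi_{\min}}\Big)\,ds=\frac{1+\log(1/\pi_{\min})}{\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Write $y=y_t$, $i=i_t$ and $\tilde r=r_t\Pi^{-1/2}=-y(\L-A)$. Then $y_{t+1}=y+\tilde r_ie_i$ and $\tilde r_i^2\ge\beta\|\tilde r\|_2^2$. Let $y^\perp$ be the component of $y$ orthogonal to $\sqrt\pi$. Since $A$ is antisymmetric and $\sqrt\pi A=0$,
\[
\mu\|y^\perp\|_2^2\le2\En(y)=-\tilde r\,(y^\perp)^\top\le\|\tilde r\|_2\|y^\perp\|_2.
\]
Hence $\|y^\perp\|_2\le\|\tilde r\|_2/\mu$ and $2\mu\En(y)\le\|\tilde r\|_2^2$. It follows that
\[
|(yA)_i|\le\kappa\|y^\perp\|_2\le\eta_\infty|\tilde r_i|/\sqrt\beta.
\]
Using $y\L=-\tilde r+yA$ and $\L_{ii}\le1$, we conclude that
\[
\En(y)-\En(y_{t+1})=-\tilde r_i(y\L)_i-\tfrac12\L_{ii}\tilde r_i^2
\ge\Big(\frac12-\frac{\eta_\infty}{\sqrt\beta}\Big)\tilde r_i^2
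\ge\mu\big(\beta-2\eta_\infty\sqrt\beta\big)\En(y).\qedhere
\]
\end{proof}

\end{document}
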